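# On the Number of Examples Needed to Learn Bounded DNF under the Uniform Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns learning $k$-DNF functions of $n$ variables to error $1/h$ under the uniform distribution, where $h\ge 2^{k+11}$. Let $L$ be the least integer $L\ge4k$ with $\binom Lk2^{-L}\le 1/h$. For $n\ge2^{L^2}$, we determine the number of examples required up to absolute constant factors. It is $h\binom Lk\log n$ for positive examples, $h\binom L{k-1}\log n$ for labelled examples, and $h\binom L{k-2}\log n$ for negative examples when $k\ge2$. For fixed $k$, the case of positive examples is settled for every $n\ge2L$. We also find the limit of Natarajan's hit-frequency algorithm. For fixed $k\ge2$, large $h$ and sufficiently large $n$, its best tuning uses $\Theta_k(h^2\log^{2k}h\,\log n)$ examples.

## 1. Introduction

(Natarajan, 1986) shows that bounded DNF functions cannot be learned with one-sided error from polynomially many positive examples. That paper then allows two-sided error and fixes the uniform distribution. In this framework it learns $k$-DNF by selecting the terms that the examples satisfy most often, using a number of examples polynomial in $n^k$ and in the error parameter $h$. It also observes that negative examples would make bounded DNF as easy as bounded CNF. We ask how far the number of examples can be reduced, how much of the reduction this algorithm can attain, and how much negative examples are worth.

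We answer these questions when $h\ge2^{k+11}$, so that the permitted error is a small fraction of the measure of one term. For fixed $k\ge2$, large $h$, and $n$ sufficiently large in terms of both, the answers are as follows.

| Learner | Examples necessary and sufficient |
|---|---|
| Natarajan's algorithm, optimally tuned | $\Theta_k(h^2\log^{2k}h\,\log n)$ |
| Any algorithm, positive examples | $\Theta_k(h\log^{k}h\,\log n)$ |
| Any algorithm, labelled examples | $\Theta_k(h\log^{k-1}h\,\log n)$ |
| Any algorithm, negative examples | $\Theta_k(h\log^{k-2}h\,\log n)$ |

Our main result gives the last three rows with constants independent of $k$, once the powers of $\log h$ are replaced by binomial coefficients. Our optimal learner for positive examples uses exhaustive search. The other algorithms run in polynomial time for fixed $k$.

The closest earlier work concerns approximating a bounded DNF by a short one. That $O(\log n)$ examples suffice for fixed $k$ and $h$ follows from the junta theorem of (Friedgut, 1998) and a covering argument in the manner of (Benedek and Itai, 1991). (Gopalan, Meka and Reingold, 2013) use quasi-sunflowers to obtain approximations with $(k\log h)^{O(k)}$ terms. For monotone formulae their method gives $O_k(\log^k h)$ terms. (Lovett, Wu and Zhang, 2020) use random restrictions to obtain $(2+\frac1k\log h)^{O(k)}$ terms, which is optimal up to the constant in the exponent. This yields $h(2+\frac1k\log h)^{O(k)}\log n$ examples, a bound that does not distinguish the three kinds of example. We replace the unspecified exponent by a binomial coefficient, for variables as well as terms, and prove matching lower bounds for learning.

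(De, Diakonikolas and Servedio, 2015) study learning the distribution of satisfying assignments itself. (Feng, Yang, Yu and Zhang, 2025) recover CNF formulae exactly from $O(\log n)$ random solutions under conditions of the local lemma type, whereas our formulae are restricted only in width. For arbitrary distributions, proper learning from positive examples is characterized in (Ben-David, Mansouri, Mehrotra and Zampetakis, 2026).

## 2. Preliminaries

We identify a function with its set of satisfying assignments and write $\mu$ for the uniform measure. A *term* is a nonempty conjunction of literals on distinct variables, and its *width* is the number of literals. A *$k$-DNF* is a disjunction of terms of width at most $k$. For a set of indices $S$, put $x_S=\bigwedge_{i\in S}x_i$. Logarithms written $\log$ are binary. Implied constants are absolute unless a subscript is shown.

A *positive example* of $f$ is a uniform element of $f$, and a *negative example* is a uniform element of $\neg f$. A *labelled example* is a uniform assignment together with the value of $f$ on it. An algorithm *learns* $k$-DNF if, for every $k$-DNF $f$ having examples of the kind requested, it outputs with probability at least $1-1/h$ a $k$-DNF $g$ with $\mu(f\ne g)\le1/h$. Let $m_{\rm pos}$, $m_{\rm neg}$ and $m_{\rm lab}$ be the least numbers of independent examples that suffice, with no limit on running time.

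Put $b_w(i)=\binom iw2^{-i}$. For $i\ge4k$ and $0\le w\le k$,

$$\frac12\le\frac{b_w(i+1)}{b_w(i)}\le\frac23,\qquad \binom i{w-1}\le\frac13\binom iw. \tag{1}$$

**Throughout, $h\ge2^{k+11}$, $L$ is the least integer $L\ge4k$ with $b_k(L)\le1/h$, and $n\ge2L$.** We also put $\ell=L+12$. By (1),

$$b_k(\ell)\le\frac1{129h},\qquad \binom\ell w=O\left(\binom Lw\right)\quad(w\le k). \tag{2}$$

**Proposition 1:**

(a) $2^L=\Theta(h\binom Lk)$ and $\log h\le L=O(\log h)$.

(b) For each nonnegative $w\in\{k-1,k-2\}$ there is an integer $N_w$ with $4k\le N_w<L$ such that

$$N_w=\Omega(L),\qquad b_w(N_w)\ge\frac{32}h,\qquad 2^{N_w}=\Omega\left(h\binom Lw\right).$$

**Proof:** We have $b_{k-1}(4k)\ge2^{-k-3}$. Equality holds for $k=1$, and passing from $k$ to $k+1$ multiplies the left side by

$$\frac{(4k+1)(4k+2)(4k+3)}{12k(3k+2)(3k+4)}\ge\frac12 .$$

For $k\ge2$, it follows that $b_{k-2}(4k)=\frac{k-1}{3k+2}b_{k-1}(4k)\ge2^{-k-6}$. Thus $b_w(4k)\ge32/h$ for both values of $w$, and also for $w=k$. In particular $L>4k$ and $1/(2h)<b_k(L)\le1/h$. Together with (1), this gives (a).

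Let $N=N_w$ be the largest integer with $b_w(N)\ge32/h$. Then $4k\le N<L$ and $b_w(N)<64/h$. Since $b_w(L)=\Omega((k/L)^2/h)$, (1) gives $L-N=O(\log(L/k))$. As $N\ge4k$, this implies $N=\Omega(L)$. Therefore

$$\binom Lw\Big/\binom Nw=\prod_{i=N+1}^L\left(1+\frac w{i-w}\right)\le\exp O\left(\frac kL\log\frac Lk\right)=O(1).$$

Finally $2^N>h\binom Nw/64$, which proves (b). □

## 3. Reduced Formulae

The *private set* of a term in a formula consists of the assignments that satisfy that term and no other. A formula is *$t$-reduced* if every private set has measure at least $2^{-t}$. Deleting terms preserves this property. We will show that reduced formulae are small and that every formula is close to one.

We first need an inequality about partial assignments. Its monotone case is familiar from percolation (Grimmett, 1999, Theorem 2.38). Divide the variables into *units*, each of which is either an ordinary single variable or a marked block of variables. For $0<p\le1/2$, choose a uniform assignment. Independently reveal each ordinary variable with probability $2p$ and each marked block with probability $p$.

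**Lemma 1:** If $\mu(Z)\ge2^{-u}$, the revealed values extend to an element of $Z$ with probability at least $(1-p)^u$.

**Proof:** Put $a=-\log(1-p)$, so that $p\le a\le1$. We show by induction on the number of units that the probability is at least $\mu(Z)^a$. This is clear if there are no units or $Z$ is empty.

Split $Z$ into sections according to the value of the first unit, and let $z$ be the largest measure of a section. If that unit is not revealed, the extension may use the largest section.

Suppose the unit is ordinary, and the other section has measure $xz$. By induction the probability is at least $z^a(1-p+px^a)$. Since $1-p=2^{-a}$, this is at least $(z(1+x)/2)^a$ provided that

$$(1+x)^a-1\le(2^a-1)x^a .$$

The case $x=0$ is trivial. Otherwise divide by $x^a$, put $y=1/x\ge1$, and note that $(y+1)^a-y^a$ is nonincreasing.

Suppose the unit is marked, and a uniformly chosen section has measure $Xz$. As $0\le X\le1$, the probability is at least

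$$z^a(1-p+p\,\mathbb EX^a)\ge z^a(1-a+a\,\mathbb EX)\ge(z\,\mathbb EX)^a=\mu(Z)^a.\qquad\square$$

The next proof adapts the random-order proof of the set-pair inequality of (Bollobás, 1965). Counting variables by peeling off terms is an idea related to (Tuza, 1985).

**Lemma 2:** Let $1\le w\le k$, let $t\ge4k$ be an integer, and let $\varphi$ be a $t$-reduced $w$-DNF.

(a) $\varphi$ has at most $2\binom tw$ terms.

(b) If $\mu(\neg\varphi)\ge2^{-u}$ with $u\ge1$, then $\varphi$ has at most $4u\binom t{w-1}$ terms.

(c) $\varphi$ has at most $8\binom tw$ variables.

**Proof:** Give each variable a uniform value, and reveal it at an independent time uniform in $[0,1/2]$. Put $p_0=2w/t\le1/2$. For a term $T$, let $E_T$ be the event that the revealed values come to satisfy $T$ by time $p_0$, and satisfy no other term at that moment. These events are disjoint.

If $T$ has width $v$, it is satisfied by time $p$ with probability $p^v$. Its private set, viewed in the cube of the remaining variables, has measure at least $2^{v-t}$. If the revealed values of those variables extend to this set, no other term is satisfied. Lemma 1 therefore gives

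$$\Pr(E_T)\ge\int_0^{p_0}vp^{v-1}(1-p)^{t-v}\,dp .$$

The integral over $[0,1]$ is $1/\binom tv$. The normalized integrand is a beta density with mean $v/(t+1)\le p_0/2$. By Markov's inequality,

$$\Pr(E_T)\ge\frac1{2\binom tv}\ge\frac1{2\binom tw},$$

which proves (a).

For (b), apply Lemma 1 to $\neg\varphi$. Some term is satisfied by time $p_0$ with probability at most $1-(1-p_0)^u\le up_0$. Hence there are at most $2up_0\binom tw\le4u\binom t{w-1}$ terms.

For (c), call a variable *exclusive* if it occurs in just one term. Suppose first that every term has at least $j\ge1$ exclusive variables. Mark a block of $j$ of them in each term, and reveal each block at an independent time uniform in $[0,1]$. A term of width $v$ is now satisfied by time $p\le1/2$ with probability $2^{-j}p^d$, where $d=v-j+1$. The same argument applies, and the mean of the beta density is no larger than before. Thus

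$$\Pr(E_T)\ge2^{-j}\int_0^{p_0}d\,p^{d-1}(1-p)^{t-v}\,dp\ge\frac{2^{-j-1}}{\binom{t-j+1}{v-j+1}} .$$

The last binomial coefficient is at most $4^{1-j}\binom tw$. So there are at most $8\cdot2^{-j}\binom tw$ terms.

In general, repeatedly delete a term with the fewest exclusive variables in the remaining formula. Each variable disappears in exactly one deletion. When a deletion first removes $j$ or more variables, every term then present has at least $j$ exclusive variables. Hence at most $8\cdot2^{-j}\binom tw$ deletions remove $j$ or more variables. Summing over $j\ge1$ proves (c). □

The disjunction of all $\binom tw$ positive terms of width $w$ on $t$ variables is $t$-reduced. Thus (a) is within a factor of two of the best possible.

**Theorem 1:** Let $1\le w\le k$ and let $t\ge4k$ be an integer. From any $w$-DNF $f$ one can delete terms to obtain a $t$-reduced formula $g$ with $\mu(f-g)\le4b_w(t)$.

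**Proof:** While the formula is not $t$-reduced, delete a term with the smallest private set. Each deletion loses measure less than $2^{-t}$. If more than $2\binom iw$ terms are present, where $i\ge t$, it loses less than $2^{-i}$ by Lemma 2(a). Since $\binom{i+1}w-\binom iw=\binom i{w-1}$, the total loss is at most

$$2b_w(t)+2\sum_{i\ge t}b_{w-1}(i)\le2b_w(t)+6b_{w-1}(t)\le4b_w(t).\qquad\square$$

The following consequence bounds the total error caused by spurious terms, however many there are.

**Lemma 3:** Let $\mu(Z)=\nu>0$ and $1\le w\le k$. Put

$$u=\log(2/\nu),\qquad S_w=\min\left\{2\binom\ell w,\ 4u\binom\ell{w-1}\right\}.$$

If every term $T$ of a $w$-DNF $U$ has $\mu(T\cap Z)\le q$, then

$$\min\{\mu(U\cap Z),\ \nu/4\}\le qS_w+4b_w(\ell).$$

**Proof:** Since $S_w\ge1$, we may assume $q\le\nu/4$. Delete terms one at a time until $\mu(U\cap Z)\le\nu/2$. This leaves the left side unchanged, and now $\mu(\neg U)\ge2^{-u}$. Apply Theorem 1 with $t=\ell$. By Lemma 2 the resulting formula has at most $S_w$ terms, each meeting $Z$ in measure at most $q$. □

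## 4. Learning with One-Sided Error

When negative examples occur, we can use the elimination method of (Valiant, 1984).

**Algorithm E:** Output the disjunction of all terms of width at most $k$ that are satisfied by none of the negative examples seen.

The output always contains the target. The main point of the analysis is that only terms using variables outside a small set incur the factor $\log n$, and the parts of those terms inside the set have width less than $k$.

**Theorem 2:** Let $n\ge2^{L^2}$. Algorithm E learns $k$-DNF from $O(h\binom L{k-1}\log n)$ labelled examples. For $k\ge2$, it learns from $O(h\binom L{k-2}\log n)$ negative examples.

**Proof:** Let $Z=\neg f$ and $\nu=\mu(Z)$. All errors lie in $Z$, so we may assume $\nu>1/h$. For labelled examples put $\sigma=1$ and $D=\binom L{k-1}$. For negative examples put $\sigma=\nu$ and $D=\binom L{k-2}$.

Take $\lceil AhD\ln n\rceil$ examples and put $\delta=\sigma/(AhD)$. Here $A$ is a large absolute constant, on which the implied constants below do not depend. Each example eliminates a term $T$ with probability $\mu(T\cap Z)/\sigma$. So $T$ survives with probability at most $n^{-\mu(T\cap Z)/\delta}$.

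Apply Theorem 1 to $f$ with $t=3\ell$. By (1), (2) and Lemma 2, we obtain a set $Z'\supseteq Z$ with $\mu(Z'-Z)\le2^{-\ell}$ that depends only on a set $J$ of $2^{O(L)}$ variables.

Say that a term has *type* $j$ if it uses exactly $j$ variables outside $J$. There are at most $2^{O(kL)}(2n)^j$ terms of type $j$. Recall that $\log n\ge L^2$ and $\log h\le L$. A union bound shows that, with probability at least $1-1/h$, for all $j$ every survivor of type $j$ satisfies

$$\mu(T\cap Z)=O\big((j+k/L)\delta\big).$$

Assume this event. Let $T'$ be the part of such a survivor on the variables of $J$. Then

$$\mu(T'\cap Z)\le\mu(T'\cap Z')=2^j\mu(T\cap Z')\le q_j,\qquad q_j=O\big((j+k/L)2^j\delta\big)+2^{j-\ell}.$$

Since $D\ge4^{k-2}$ and $2^{k-\ell}\le b_k(\ell)$, every $q_j$ is less than $1/h<\nu$ when $A$ is large. Thus $T'$ has at least one literal, and $j<k$.

Let $U_j$ be the disjunction of the parts $T'$ of the survivors of type $j$. It is a $(k-j)$-DNF, and the output is contained in $\bigcup_jU_j$. We apply Lemma 3 to each $U_j$. To sum the resulting bounds, we claim that

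$$\sum_{j=0}^{k-1}(j+k/L)2^jS_{k-j}=O(D/\sigma). \tag{3}$$

For labelled examples use $S_{k-j}\le2\binom\ell{k-j}$. The summand $j=0$ is $O(\frac kL\binom Lk)=O(D)$. By (1) and (2), summand $j\ge1$ is $O(j(2/3)^jD)$. For negative examples use $S_{k-j}\le4u\binom\ell{k-j-1}$. The same calculation gives $O(uD)$, and $u\le2/\nu$. This proves (3).

By (1) we also have

$$\sum_{j=0}^{k-1}\big(2^{j-\ell}S_{k-j}+4b_{k-j}(\ell)\big)\le12b_k(\ell).$$

The bounds of Lemma 3 therefore sum to at most $O(1/(Ah))+12/(129h)$. For large $A$ this is less than $1/(4h)<\nu/4$. Each minimum in that lemma is then attained by $\mu(U_j\cap Z)$, and the error is less than $1/(4h)$. □

## 5. Learning with Two-Sided Error

We now turn to positive examples. Let $H$ be the set of nonzero functions that have an $\ell$-reduced $k$-DNF, and put $\eta=1/(28h)$.

**Algorithm P:** For each $g\in H$, compute the fraction $\hat e(g)$ of the examples that falsify $g$. Among the functions with $\hat e(g)\le3\eta/\mu(g)$, output one of least measure. If there is none, output the zero function.

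**Theorem 3:** Algorithm P learns $k$-DNF from

$$O\left(h\binom Lk\min\{k\log(n/L),\ \log n+kL\}\right)$$

positive examples.

**Proof:** Put $\alpha=\mu(f)$ and $e(g)=\mu(f-g)/\alpha$. Take at least $(8/\eta)\ln(2h|H|)$ examples. By Chernoff's bounds, with probability at least $1-1/h$, every $g\in H$ satisfies

$$\hat e(g)\le2e(g)+\eta,\qquad e(g)\le2\hat e(g)+\eta .$$

Theorem 1 and (2) give an $\ell$-reduced $g^*\subseteq f$ with $\mu(f-g^*)\le\eta$. A nonzero $k$-DNF has measure at least $2^{-k}$, so $g^*$ is nonzero. It passes the test, since $\hat e(g^*)\le3\eta/\alpha\le3\eta/\mu(g^*)$.

The output $g$ therefore has $\mu(g)\le\alpha$, whence $\mu(g-f)\le\mu(f-g)$. It also has $e(g)\le7\eta/\mu(g)\le1/2$. This gives $\mu(g)\ge\alpha/2$, and then $\mu(f-g)=\alpha e(g)\le14\eta$. The total error is at most $28\eta=1/h$.

It remains to count $H$. By Lemma 2, its formulae have at most $s=2\binom\ell k$ terms. The number of available terms is at most $(2en/k)^k\le s(2en/L)^k$, so

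$$\ln|H|\le s\big(1+k\ln(2en/L)\big).$$

The formulae also have at most $4s$ variables. Choosing these first gives $|H|\le n^{4s}(8s+1)^{ks}$, so $\ln|H|=O(s(\log n+kL))$. Finally $\log h\le s=O(\binom Lk)$. □

One construction gives lower bounds for all three kinds of example.

**Theorem 4:**

(a) $m_{\rm pos}=\Omega(h\binom Lk\log(n/L))$.

(b) $m_{\rm lab}=\Omega(h\binom L{k-1}\log n)$.

(c) For $k\ge2$, $m_{\rm neg}=\Omega(h\binom L{k-2}\log n)$, even if the learner also receives equally many positive examples.

These bounds hold even if the output may be any function and the probability of success is only $2/3$.

**Proof:** Take variables $x_1,\dots,x_N$, and call the others *outer* variables. For each $w$-subset $S$ of $\{1,\dots,N\}$, independently choose a uniformly random set $Y_S$ of $r$ outer variables. Let $R$ be the number of choices for $Y_S$, and put $K=\binom Nw$. Consider the $(w+1)$-DNF

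$$F=\bigvee_{|T|=w+1}x_T\ \vee\ \bigvee_{|S|=w}\ \bigvee_{y\in Y_S}(x_S\wedge y).$$

The *cell* of $S$ consists of the assignments with $\{i:x_i=1\}=S$. On this cell $F$ is the disjunction of $Y_S$, so its zeros form a subcube of measure $d=2^{-N-r}$, which we call the *hole*. Outside the cells, $F$ does not depend on the choices. All choices give the same $\mu(F)$, and this is at least $1/2$ when $N\ge2w+1$.

Two different holes in a cell share at most half their points, so their symmetric difference has measure at least $d$. Given the learner's output, guess each $Y_S$ by choosing the candidate closest to the output on that cell. A wrong guess implies error at least $d/2$ on the cell.

Suppose that $Kd\ge8/h$. A successful output then gives at least $3K/4$ correct guesses. By averaging, there are an $S$ and fixed values of all the other sets for which $Y_S$ is guessed correctly with probability at least $1/2$.

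Let $P_Y$ be the law of one example when $Y_S=Y$, and put $\Lambda=\sum_a\max_YP_Y(a)$, the sum being over all possible examples. From $m$ examples, any rule guesses correctly with probability at most

$$\frac1R\sum_{a_1,\dots,a_m}\max_Y\prod_{i=1}^mP_Y(a_i)\le\frac{\Lambda^m}R .$$

Consequently

$$m\ge\frac{\ln(R/2)}{\Lambda-1}. \tag{4}$$

We now choose the parameters, using Proposition 1.

(a) Put $w=k-1$, $r=\lfloor N_w/(4k)\rfloor$ and $N=N_w-r$. Then $r\ge1$, $r=\Omega(L/k)$ and $N\ge3k$. Moreover

$$K\Big/\binom{N_w}w\ge1-\frac{kr}{N_w-k}\ge\frac23,$$

so $Kd\ge\frac23b_w(N_w)\ge8/h$. The union of the candidate functions exceeds any one of them by at most its hole. Hence $\Lambda\le1+d/\mu(F)\le1+2^{1-N_w}$. Also $R=\binom{n-N}r\ge(2n/L)^r$. By (4),

$$m\ge2^{N_w-1}r\ln(n/L)=\Omega\left(h\binom L{k-1}\frac Lk\log\frac nL\right)=\Omega\left(h\binom Lk\log\frac nL\right).$$

(b) Put $w=k-1$, $r=1$ and $N=N_w$. Then $Kd\ge16/h$ and $R\ge n/2$. The labels depend on $Y_S$ only within its cell, so $\Lambda\le1+2^{-N}$. By (4), $m\ge2^N\ln(n/4)$, as required.

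(c) Put $w=k-2$, $r=1$ and $N=N_w$. Reserve one further variable $z$, and use the $k$-DNF $z\wedge F$. Restrict the cells to $z=1$. The argument above applies with $d=2^{-N-2}$, and we have $Kd\ge8/h$ and $R\ge n/2$.

The zeros of the target have measure at least $1/2$, and vary with $Y_S$ only in a cell of measure $2^{-N-1}$. Thus $\Lambda\le1+2^{-N}$ for a negative example. The target has measure at least $1/4$, so $\Lambda\le1+4d=1+2^{-N}$ for a positive example as well. With $m$ of each, the calculation behind (4) gives $2m\ge2^N\ln(n/4)$. □

Combining Theorems 2, 3 and 4 gives our main result.

**Corollary 1:** Let $h\ge2^{k+11}$ and $n\ge2^{L^2}$. With absolute implied constants,

$$m_{\rm pos}=\Theta\left(h\binom Lk\log n\right),\quad m_{\rm lab}=\Theta\left(h\binom L{k-1}\log n\right),\quad m_{\rm neg}=\Theta\left(h\binom L{k-2}\log n\right),$$

the last for $k\ge2$. The first already holds for $n\ge2^{kL}$. For fixed $k$ and every $n\ge2L$,

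$$m_{\rm pos}=\Theta_k\big(h\log^kh\,\log(n/L)\big).$$

Complementing the target turns negative examples of a $k$-DNF into positive examples of a $k$-CNF. Algorithm E then outputs the least consistent $k$-CNF, and so has one-sided error.

**Corollary 2:** Let $k\ge2$, $h\ge2^{k+11}$ and $n\ge2^{L^2}$. Under the uniform distribution, learning $k$-CNF takes $\Theta(h\binom L{k-2}\log n)$ positive examples, whether the error is one-sided or two-sided. Learning $k$-DNF takes $\Theta((\log h)^2/k^2)$ times as many.

## 6. Learning from Hit Frequencies

We restate Algorithm 1 of (Natarajan, 1986) with its two parameters left free. They may depend on $n$, $k$ and $h$. The original threshold is $\theta=1/(2h(2n)^k)$.

**Algorithm N$(m,\theta)$:** Draw $m$ positive examples. For each term $T$ of width exactly $k$, compute the fraction $r_T$ of examples satisfying it. Output the disjunction of the terms with $r_T\ge r_{\max}-\theta$.

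Write $p_T=\mathbb E\,r_T$ and $p=2^{-k}/\mu(f)$. For a term of width $k$,

$$p-p_T=\frac{\mu(T-f)}{\mu(f)}. \tag{5}$$

**Theorem 5:**

(a) Algorithm N learns $k$-DNF with $\theta=2^{-\ell}$ and $m=O(4^L(k\log n+\log h))$.

(b) Fix $k\ge2$. Let $h$ be sufficiently large in terms of $k$, and $n$ sufficiently large in terms of $k$ and $h$. Then for every $\theta$, Algorithm N needs $m=\Omega_k(4^L\log n)$ to learn $k$-DNF.

Under the conditions of (b), the best tuning therefore uses $\Theta_k(h^2\log^{2k}h\,\log n)$ examples.

**Proof:** (a) By Hoeffding's inequality, with probability at least $1-1/h$ all frequencies are within $\theta/2$ of their means. Every width-$k$ term contained in $f$ is then selected, and these terms cover $f$. By (5), every selected term has $\mu(T-f)\le2\theta$.

If $\mu(\neg f)\le1/h$, we are done. Otherwise apply Lemma 3 with $Z=\neg f$, $w=k$ and $q=2\theta$. Its right side is at most $8b_k(\ell)<1/(4h)$, which therefore bounds the error.

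(b) Suppose the algorithm learns, and put $\Delta=\sqrt{(\ln n)/m}$. By Theorem 4(a), $\Delta=O(2^{-L/2})$. We may assume $\Delta\ge2^{-L}$, since otherwise there is nothing to prove. Put $\kappa=2^{-k-4}$.

For any target, Hoeffding's inequality shows that the following hold with probability tending to one as $n\to\infty$, uniformly in $m$:

1. Every width-$k$ term has $|r_T-p_T|\le k\Delta$.
2. Every term in a prescribed list, of length bounded in terms of $k$ and $h$, has $|r_T-p_T|\le\kappa\Delta/4$.

We use one target to force the threshold to be large, and another to show that a large threshold admits too many terms.

**Claim 1:** $\theta\ge\kappa\Delta$.

**Proof:** Take $f=x_1\vee T_0$, where $T_0=x_2\wedge\dots\wedge x_{k+1}$. Selecting a term not contained in $f$ causes error at least $2^{-2k-1}>1/h$. Every width-$k$ term contained in $f$, other than $T_0$, includes the literal $x_1$. Since $\mu(f-x_1)>1/h$, success requires selecting $T_0$.

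Let $M$ examples satisfy $T_1=x_1\wedge\dots\wedge x_{k-1}$. By property 2,

$$r_{T_0}\le p+\kappa\Delta/4,\qquad M/m\ge2p-\kappa\Delta/4\ge2^{-k}.$$

In particular $M\ge\ln n$, as $h$ is large.

Condition on the values of $x_1,\dots,x_{k+1}$ in the examples. As $y$ ranges over the other $n-k-1$ variables, the numbers of examples satisfying $T_1\wedge y$ are independent binomials with parameters $M$ and $1/2$. By the standard lower estimate for binomial tails, each exceeds $M/2+\frac18\sqrt{M\ln n}$ with probability at least $n^{-1/2}$ when $n$ is large. With probability tending to one, at least one does. Then

$$r_{\max}\ge p-\kappa\Delta/8+2^{-k/2}\Delta/8\ge r_{T_0}+\kappa\Delta,$$

and $T_0$ is selected only if $\theta\ge\kappa\Delta$. □

**Claim 2:** If $\theta\ge\kappa\Delta$, there is a target on which the error is $\Omega_k(L^k\Delta)$ with probability tending to one.

**Proof:** Let $c$ be the least integer with $2^{-kc}\le\kappa\Delta/4$, and put $N=kc$. Then $2^{-N}=\Theta_k(\Delta)$ and $c=\Theta_k(L)$.

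Let $G$ consist of the $k$-subsets of $\{1,\dots,N\}$ whose sum is $1$ modulo $k$. Every $(k-1)$-set lies in at least $c-k$ members of $G$, so $|G|=\Omega_k(L^k)$. No $(k+1)$-set has all its $k$-subsets in $G$. Indeed, its elements would all be congruent modulo $k$, and any $k$ of them would sum to zero.

Let $f$ be the disjunction of $x_S$ over the $k$-subsets $S\notin G$. Then $f$ is zero exactly when $\{i\le N:x_i=1\}$ has fewer than $k$ elements or belongs to $G$. In particular $\mu(f)\ge1/2$.

A width-$k$ term $T$ using a variable outside $x_1,\dots,x_N$ has at most $k-1$ literals inside. These literals are compatible with the indicator vectors of at least $c-2k$ members of $G$. By (5),

$$p-p_T\ge(c-2k)2^{-N-k}\ge k\Delta,$$

since $c$ is large when $h$ is. By property 1, such a term has $r_T\le p$. Applying property 2 to the at most $(2N)^k$ remaining terms gives $r_{\max}\le p+\kappa\Delta/4$.

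For $S\in G$ we have $\mu(x_S-f)=2^{-N}$. By (5) and property 2,

$$r_{x_S}\ge p-2^{1-N}-\kappa\Delta/4\ge p-3\kappa\Delta/4\ge r_{\max}-\theta .$$

All these terms are therefore selected. The sets $x_S-f$ are disjoint, so the error is at least $|G|2^{-N}=\Omega_k(L^k\Delta)$. □

The two claims give $\Delta=O_k(1/(hL^k))$, which is $O_k(2^{-L})$ by Proposition 1. Hence $m=\Omega_k(4^L\log n)$. □

## 7. Conclusion

For $h\ge2^{k+11}$ and $n\ge2^{L^2}$, we determined up to absolute constants how many positive, labelled or (for $k\ge2$) negative examples are needed to learn $k$-DNF under the uniform distribution. Each step along this list saves a factor of order $(\log h)/k$. Natarajan's algorithm attains the optimal dependence on $n$ after a change of threshold. For fixed $k\ge2$ and large $n$, its dependence on $h$ is at best the square of the optimal one. We leave open the exact order for smaller $h$ and $n$, and whether a polynomial-time learner can attain the optimum for positive examples.
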